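\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\allowdisplaybreaks

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Ext}{Ext}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SN}{\mathcal{S}^n}
\newcommand{\T}{^{\top}}
\newcommand{\bq}{\overline{Q}}
\newcommand{\br}{\overline{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

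\title{Minimax Sample Complexity of Policy Gradient Methods for the Linear Quadratic Regulator with Random Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are needed to learn the infinite horizon discrete-time linear quadratic regulator when the system and cost matrices are i.i.d.\ in time with an unknown law. Let $n$ be the state dimension and $\kappa$ a common bound on the model parameters. Under fourth moment conditions, a policy gradient method that sees only the total cost of each rollout finds an $\epsilon$-optimal gain with probability $1-\delta$ from $\kappa^{O(n^2)}\epsilon^{-1}\log(1/\delta)$ transitions. It needs no stabilizing initial gain, and its rollouts have length at most $2n(n+1)$ at every accuracy. The earlier guarantee for this problem required bounded parameters, a sub-Gaussian initial state and a stabilizing gain, and its sample size was exponential in $\epsilon^{-2}$. We also prove a lower bound $\kappa^{\Omega(n^2)}\epsilon^{-1}\log(1/\delta)$ for all learners, including those that observe the state. Hence no bound polynomial in the model parameters is possible. Both bounds extend to heavier tails, with equal exponents of $\epsilon$.

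\noindent{\bf Key words}: linear quadratic control, random parameters, model-free policy gradient method, minimax sample complexity, sequence extrapolation

\noindent{\bf AMS subject classification}: 49N10, 93E35, 68Q32
\end{abstract}

\section{Introduction}

The linear quadratic (LQ) problem with random parameters is a classical model of control under uncertainty in the coefficients~\cite{kalman,dekoning}. If the law of the coefficients is known, a Riccati equation gives the optimal feedback. If it is not, the feedback must be learned from experiments, and the basic question is how many experiments this takes.

For constant coefficients, policy gradient methods are now well understood. Fazel et al.~\cite{fazel} proved global convergence. Malik et al.~\cite{malik} reached accuracy $\epsilon$ with $\widetilde O(\epsilon^{-2})$ cost evaluations, or $\widetilde O(\epsilon^{-1})$ when two gains can be tested on the same randomness. Moghaddam et al.~\cite{moghaddam} obtained $\widetilde O(\epsilon^{-1})$ without such pairs by using the observed states. Y.~Li and Xie~\cite{lixie} proved this rate for stochastic policy gradient with polylogarithmic dependence on the failure probability.

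Much less is known for random coefficients. Gravell et al.~\cite{gravell} treated multiplicative noise, assuming that the cost of a rollout is almost surely at most a constant multiple of its mean. Their bound is evaluated in~\cite{coppensPI} as order $\epsilon^{-2}$ rollouts of length $\epsilon^{-2}$. The recent paper~\cite{pan}, which studies a different criterion, quotes $\widetilde O(\epsilon^{-2})$ as the known policy gradient rate under multiplicative noise. Coppens and Patrinos~\cite{coppens} obtained the rate $\epsilon^{-1}$ by identifying the second moment dynamics, which requires measured states and sufficiently exciting data. Du et al.~\cite{du} proved convergence of a Q-learning scheme.

The closest work is that of D.~Li~\cite{li}, where all four system and cost matrices are random and have no particular structure. Its main theorem gives global convergence of a model-free policy gradient method for bounded parameters, a sub-Gaussian initial state and a stabilizing initial gain $L_0$. The theorem prescribes a rollout length $l$ of order at least $\epsilon^{-2}$ and a sample size containing the factor $\mathrm{Poly}(1+C(L_0))^{4l}$. The sample size is therefore exponential in $\epsilon^{-2}$; the order $\epsilon^{-8}$ quoted after the theorem leaves this factor out. That paper ends with two questions: to find the optimal sample complexity, and to relax the boundedness assumption.

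We answer both. The main difficulty is that mean-square stability gives no control of higher moments. Consider the scalar system $x_{t+1}=A_{t+1}x_t$, $x_0=1$, where $A^2=\varrho/\nu$ with probability $\nu$, $A=0$ otherwise, and $0<\nu<\varrho<1$. Then $\E x_t^2=\varrho^t$, but the probability that any of $T$ trajectories is nonzero at time $t$ is at most $T\nu^t$. A part of the expected cost of order $T^{-\log\varrho/\log\nu}$ is thus typically never observed, and this exponent can be arbitrarily close to zero. Our estimator infers the unobserved part from a linear recurrence. Our lower bound uses the same rare events to hide information.

\subsection{Problem formulation and preliminaries}\label{sec:pre}

The state $x_t\in\R^n$, the control $u_t\in\R^m$ and the stage cost $c_t$ satisfy
\begin{equation}
x_{t+1}=A_{t+1}x_t+B_{t+1}u_t,\qquad c_t=x_t\T Q_{t+1}x_t+u_t\T R_{t+1}u_t .
\end{equation}
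The tuples $(A_t,B_t,Q_t,R_t)$ are independent copies of $(A,B,Q,R)$ and are independent of $x_0$. The matrices $Q$ and $R$ are positive semi-definite, and any dependence within a tuple is allowed. Put $\Lambda=[A\ B]$ and $\Sigma_0=\E[x_0x_0\T]$. A \emph{model} consists of the laws of $x_0$ and $(A,B,Q,R)$.

For the feedback $u_t=-Lx_t$ let $\phi_t(L)=\E c_t$, and define
\[
C(L)=\sum_{t\ge0}\phi_t(L)\in[0,\infty],\qquad C^*=\inf_{L\in\R^{m\times n}}C(L).
\]
A \emph{rollout of length $t\ge1$} is a run of $t$ transitions with a fresh initial state and fresh parameters. Our algorithm chooses $L$ and $t$ and receives the single number $J^{(t)}(L)=c_0+\dots+c_{t-1}$.

Fix $p\in(1,2]$ and an integer $\kappa\ge\max\{m,n,8\}$, and put $q=p/(p-1)\ge2$.

\begin{assumption}\label{ass:1}
\leavevmode
\begin{enumerate}
\item The smallest eigenvalues of $\bq=\E Q$, $\br=\E R$ and $\Sigma_0$ are at least $1/\kappa$, and $C^*\le\kappa$.
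\item The $L^p$ norms of $\|x_0\|^2$, $\|\Lambda\|^2$ and $\max\{\|Q\|,\|R\|\}$ are at most $\kappa$.
\end{enumerate}
\end{assumption}

We write $\MM_p(\kappa)$ for the class of these models. Every model covered by~\cite[Theorem~2]{li} lies in $\MM_2(\kappa)$ for some $\kappa$.

Let $Q_L=\bq+L\T\br L$ and $\FF_L(X)=\E[(A-BL)X(A-BL)\T]$. The operator $\FF_L$ and its adjoint $\FF_L^*$ preserve the positive semi-definite order. By independence, $\phi_t(L)=\tr(Q_L\FF_L^t(\Sigma_0))$. If $C(L)<\infty$, then, since $Q_L$ and $\Sigma_0$ are positive definite, the series
\[
\Sigma_L=\sum_{t\ge0}\FF_L^t(\Sigma_0),\qquad P_L=\sum_{t\ge0}(\FF_L^*)^t(Q_L)
\]
converge, $L$ is mean-square stabilizing, and
\begin{equation}\label{eq:lyap}
\begin{gathered}
\Sigma_L=\Sigma_0+\FF_L(\Sigma_L),\qquad P_L=Q_L+\FF_L^*(P_L),\\
C(L)=\tr(Q_L\Sigma_L)=\tr(P_L\Sigma_0).
\end{gathered}
\end{equation}
For any $L$, induction on the partial sums of $P_L$ gives
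\begin{equation}\label{eq:super}
X\succeq0,\quad Q_L+\FF_L^*(X)\preceq X\quad\Longrightarrow\quad C(L)\le\tr(X\Sigma_0).
\end{equation}

For $\gamma\in(0,1]$ put $C_\gamma(L)=\sum_t\gamma^t\phi_t(L)$ and $C^*_\gamma=\inf_LC_\gamma(L)\le C^*$. The function $C_\gamma$ is the cost of the model in which $\sqrt\gamma\Lambda$ replaces $\Lambda$. That model is again in $\MM_p(\kappa)$, so our lemmas about $C$ also apply to $C_\gamma$.

\subsection{Our contributions}
\begin{itemize}
\item We reduce the sample complexity in~\cite[Theorem~2]{li} to $O(\epsilon^{-1}\log(1/\delta))$ transitions in total, still using only rollout costs. The rollout length does not depend on $\epsilon$.
\item Fourth moments replace boundedness and sub-Gaussianity, and no stabilizing gain is required. With moments of order $2p$ the rate is $\epsilon^{-q/2}$.
\item We show that the minimax sample complexity is $(\kappa^{\Theta(n^2)}/\epsilon)^{q/2}\log(1/\delta)$, and that rollouts of length of order $n^2$ are necessary. The lower bound holds even for known costs, bounded parameters and observed states.
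\end{itemize}

\subsection{Notations}
The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\ip{\cdot}{\cdot}$ the Euclidean or Frobenius inner product. The space of symmetric $n\times n$ matrices is $\SN$, and $\rho(\cdot)$ is the spectral radius. A matrix unit has one entry equal to $1$ and all others equal to $0$. Logarithms are natural unless a base is shown.

\subsection{Outline}
Section~\ref{sec:main} gives the algorithm and the two theorems. Section~\ref{sec:det} studies gradient descent with small deterministic errors. Section~\ref{sec:free} analyzes the estimator and proves the upper bound, and Section~\ref{sec:lower} proves the lower bound. All lemmas are proved in Appendix~\ref{sec:tech}.

\section{Main results}\label{sec:main}

Theorem~\ref{thm:upper} is the convergence result for the model-free method. Theorem~\ref{thm:lower} shows that its sample complexity is optimal up to the constant in the exponent of $\kappa$.

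\subsection{Model-free policy gradient method}
We use the constants
\[
d=n(n+1),\quad l=2d,\quad \theta=\kappa^{-4},\quad r=\kappa^{-6},\quad \eta=\kappa^{-16},\quad M=\kappa^{5d}.
\]
Here $l$ is the largest rollout length, $r$ the exploration radius and $\eta$ the step size. Note that $4\le l\le\kappa^3/2$. We also use the central difference weights
\[
\omega_k=\frac lr\cdot\frac{(-1)^{k+1}(l!)^2}{k\,(l-k)!\,(l+k)!},\qquad 0<|k|\le l .
\]
Each entry of the gradient is an infinite series. We estimate its first $l$ terms and recover the sum by a linear program.

\begin{definition}\label{def:ext}
Given $\hat g=(\hat g_0,\dots,\hat g_{2d-1})$, let $\hat w\in\R^{d+1}$ be the lexicographically first minimizer of
\[
\max_{0\le t<d}\Big|\sum_{j=0}^dw_j\hat g_{t+j}\Big|\quad\text{subject to}\quad\sum_{j=0}^dw_j=1,\quad\sum_{j=0}^d|w_j|\le M .
\]
The extrapolated sum is $\Ext(\hat g)=\sum_{j=0}^d\hat w_j\sum_{t<j}\hat g_t$.
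\end{definition}

This device is a variant of known ones. Summing a series through its recurrence goes back to Shanks~\cite{shanks}. Bounding the weights to gain robustness is the idea behind regularized and constrained acceleration~\cite{scieur,barre} and the adaptive filters of~\cite{harchaoui}.

\begin{algorithm}[ht]
\caption{Model-Free Gradient Estimation by Extrapolation}\label{alg:1}
\begin{algorithmic}[1]
\REQUIRE Gain $L$, discount $\gamma$, tolerance $\zeta\in(0,1]$, failure probability $\delta'$
\STATE Set $N=\lceil(\kappa^{16l}/\zeta)^q\rceil$ and $G=\lceil8\log(mnl/\delta')\rceil$.
\FOR{each matrix unit $U\in\R^{m\times n}$}
\FOR{$t=1,\dots,l$}
\STATE Using a new rollout for every term, draw $NG$ copies of
\[
Z_t=\sum_{0<|k|\le l}\omega_k\,J^{(t)}\Big(L+\frac{kr}{l}U\Big).
\]
\STATE Form $G$ groups of size $N$. Let $\widehat S_t$ be the median of the group means.
\ENDFOR
\STATE Put $\widehat S_0=0$ and $\hat g_t=\gamma^t(\widehat S_{t+1}-\widehat S_t)$ for $0\le t<l$.
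\STATE Set the entry $\ip{\widehat{\nabla C}_\gamma(L)}{U}$ equal to $\Ext(\hat g)$.
\ENDFOR
\ENSURE $\widehat{\nabla C}_\gamma(L)$
\end{algorithmic}
\end{algorithm}

The method runs in epochs. It first raises the discount factor to $1$, as in~\cite{lamperski,perdomo}, and then tightens the accuracy. Let $j_0$ be the least integer with $\kappa^{-2}(1+\theta/2)^{j_0}\ge1$, and let $j_1=j_0+\lceil\log_4(\kappa/\epsilon)\rceil$. For $0\le j\le j_1$ set
\[
\gamma_j=\min\{1,\kappa^{-2}(1+\theta/2)^j\},\qquad
\epsilon_j=\min\{\kappa,4^{j_1-j}\epsilon\},\qquad
\delta_j=\frac{\delta\epsilon}{\kappa^{27}\epsilon_j}.
\]
Starting from $L=0$, epoch $j=0,\dots,j_1$ performs $\kappa^{21}$ updates
\begin{equation}\label{eq:update}
L\leftarrow L-\eta\,\widehat{\nabla C}_{\gamma_j}(L),
\end{equation}
each of which calls Algorithm~\ref{alg:1} with $\zeta=(\kappa^{-5}\epsilon_j)^{1/2}$ and $\delta'=\delta_j$.

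\begin{theorem}[Global convergence and sample complexity]\label{thm:upper}
Let Assumption~\ref{ass:1} hold, and let $0<\epsilon\le1$ and $0<\delta\le1/\mathrm e$. With probability at least $1-\delta$, the last iterate $\widehat L$ of~\eqref{eq:update} satisfies
\[
C(\widehat L)-C^*<\epsilon .
\]
The method makes at most $\kappa^{21}(\kappa^6+\log_4(\kappa/\epsilon))$ updates. Every rollout has length at most $2n(n+1)$, and the total number of transitions is at most
\begin{equation}\label{eq:upper}
\Big(\frac{\kappa^{88n(n+1)}}{\epsilon}\Big)^{q/2}\log\frac1\delta .
\end{equation}
If a gain $L_0$ with $C(L_0)\le\kappa$ is available, one may start from $L_0$ at epoch $j_0$. The same conclusions then hold, and on the same event every gain used in a rollout is mean-square stabilizing.
\end{theorem}

Under the hypotheses of~\cite{li} we may take $p=q=2$, so~\eqref{eq:upper} is of order $\epsilon^{-1}\log(1/\delta)$. The algorithm needs to know $p$ and $\kappa$. We have not optimized the numerical exponents, and they are not meant as practical tuning rules.

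\subsection{Lower bound for all learners}

A \emph{learner with $T$ rollouts} runs at most $T$ rollouts, one after another, and then outputs a gain $\widehat L$. It observes every state and every stage cost. Its controls, its decisions to end a rollout and its output may be any randomized measurable functions of its past observations. It \emph{succeeds} on a model if $\Prob(C(\widehat L)-C^*<\epsilon)\ge1-\delta$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\ge5$, $\kappa\ge\max\{m,500n^2\}$, $0<\epsilon\le1/\kappa$ and $0<\delta<1/4$. Put $a=\lfloor(n-3)/2\rfloor$ and $h=a(a+1)$. There are two models in $\MM_p(\kappa)$ with the following properties.
\begin{enumerate}
\item In both, $Q=I_n$, $R=I_m$, $\|x_0\|=1$, $C(0)\le2h$, and $\Lambda$ takes finitely many values. If $p=2$, then $\|\Lambda\|^2\le\kappa$ almost surely.
\item If a learner with $T$ rollouts, of any lengths, succeeds on both, then
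\[
T\ge\Big(\frac{\kappa^{h-2}}{\epsilon}\Big)^{q/2}\log\frac1{4\delta}.
\]
\item No learner whose rollouts all have length at most $h$ succeeds on both.
\end{enumerate}
\end{theorem}

Since $a\ge(n-4)/2$, we have $h-2\ge n(n-6)/4$. For $n\ge8$ this is at least $n^2/16$, and $88n(n+1)\le99n^2$. The two theorems therefore give the following.

\begin{corollary}[Minimax sample complexity]\label{cor:minimax}
Let $n\ge8$, $\kappa\ge\max\{m,500n^2\}$, $\epsilon\le1/\kappa$ and $\delta\le1/16$. The least budget $\mathcal N^*$ of transitions with which some learner succeeds on every model in $\MM_p(\kappa)$ satisfies
\[
\frac12\Big(\frac{\kappa^{n^2/16}}{\epsilon}\Big)^{q/2}\log\frac1\delta\ \le\ \mathcal N^*\ \le\ \Big(\frac{\kappa^{99n^2}}{\epsilon}\Big)^{q/2}\log\frac1\delta .
\]
The same bounds hold for learners restricted to linear feedback and total rollout costs.
\end{corollary}

Take $p=2$, $m=1$, $\kappa=500n^2$ and $\epsilon=1/\kappa$. The two models then satisfy all hypotheses of~\cite[Theorem~2]{li} with $L_0=0$. Their moments, almost sure bounds, inverse eigenvalues and costs are polynomial in $n$, and so is $1/\epsilon$. Yet $n^{\Omega(n^2)}$ rollouts are needed. Thus no algorithm attains the polynomial dependence on the model parameters described in the discussion of that theorem. There is no conflict with~\cite{gravell,coppens}, whose bounds involve further quantities or assumptions.

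For constant coefficients with additive noise, lower bounds exponential in $n$ are known for systems that are hard to excite or to control~\cite{tsiamis1,tsiamis2}. Here the exponent is $n^2$, because the second moments evolve in $\SN$.

\section{Convergence analysis with approximate gradients}\label{sec:det}

Assumption~\ref{ass:1} holds throughout Sections~\ref{sec:det} and~\ref{sec:free}. The present section follows the approach of~\cite{fazel,gravell,li}, with all constants written as powers of $\kappa$. Its proofs are in Appendix~\ref{app:det}.

\subsection{Gradient dominance and smoothness}
Put $R_L=\br+\E[B\T P_LB]$ and $E_L=R_LL-\E[B\T P_LA]$.

\begin{lemma}[Bounds on a sublevel set]\label{lem:bounds}
If $C(L)\le\kappa^2$, then
\[
\tr P_L\le\kappa^3,\quad\tr\Sigma_L\le\kappa^3,\quad\|L\|_F\le\kappa^2,\quad\|R_L\|\le2\kappa^4,\quad\|E_L\|_F\le\kappa^4 .
\]
Moreover, $\theta P_L\preceq Q_L$ and $\rho(\FF_L)\le1-\theta$.
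\end{lemma}

\begin{lemma}[Smoothness and gradient dominance]\label{lem:smooth}
Let $C(L)\le\kappa^2$ and $\|D\|_F\le r$. Then $C(L+D)\le2C(L)$, $\nabla C(L)=2E_L\Sigma_L$, and
\begin{align}
|C(L+D)-C(L)-\ip{\nabla C(L)}{D}|&\le\tfrac12\kappa^{16}\|D\|_F^2,\label{eq:smooth}\\
C(L)-C^*&\le\tfrac14\kappa^5\|\nabla C(L)\|_F^2.\label{eq:pl}
\end{align}
\end{lemma}

\subsection{One step update and change of discount}

\begin{lemma}[One step update]\label{lem:step}
Let $0<\epsilon'\le\kappa$, $C(L)-C^*\le4\epsilon'$ and $\|V-\nabla C(L)\|_F^2\le\kappa^{-5}\epsilon'$. Then, with $\alpha=2\kappa^{-21}$,
\[
C(L-\eta V)-C^*\le(1-\alpha)(C(L)-C^*)+\alpha\epsilon'/4 .
\]
\end{lemma}

\begin{lemma}[Change of discount]\label{lem:discount}
We have $C_{\kappa^{-2}}(0)\le3\kappa$. If $C_\gamma(L)\le\kappa^2$ and $\gamma\le\gamma'\le\min\{1,(1+\theta/2)\gamma\}$, then $C_{\gamma'}(L)\le2C_\gamma(L)$.
\end{lemma}

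\section{Convergence analysis of the model-free method}\label{sec:free}

We first show that $l$ terms determine the gradient in a stable way. We then bound the sampling error of those terms and prove Theorem~\ref{thm:upper}. The lemmas are proved in Appendix~\ref{app:free}.

\subsection{Recovering the gradient from a fixed horizon}

For a real sequence $(g_t)_{t\ge0}$ and $w\in\R^{d+1}$, write $(w*g)_t=\sum_{j=0}^dw_jg_{t+j}$. We call $g$ \emph{stably recurrent} if $\psi*g=0$, where $\psi$ is the coefficient vector of some real monic polynomial $\sum_{j=0}^d\psi_jz^j$ whose roots lie in $\{|z|\le1-\theta\}$. Such a sequence decays geometrically.

\begin{lemma}[Recurrence for the gradient]\label{lem:rec}
Let $C_\gamma(L)\le\kappa^2$ and $U\in\R^{m\times n}$. The sequence $g_t=\gamma^t\ip{\nabla\phi_t(L)}{U}$ is stably recurrent, and $\sum_{t\ge0}g_t=\ip{\nabla C_\gamma(L)}{U}$.
\end{lemma}

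The recurrence is unknown, and the data may not identify it. This does not matter for the sum: the next bound is linear in the data error and needs no separation of the roots.

\begin{lemma}[Stability of extrapolation]\label{lem:ext}
If $g$ is stably recurrent and $|\hat g_t-g_t|\le\tau$ for $0\le t<2d$, then
\[
\Big|\Ext(\hat g)-\sum_{t\ge0}g_t\Big|\le3dM^2\tau .
\]
\end{lemma}

\subsection{Approximating the gradient}

A finite horizon expected cost is a polynomial in $L$. It can therefore be differentiated without bias at a fixed exploration radius.

\begin{lemma}[Mean and moments of one sample]\label{lem:sample}
Let $\|L\|\le\kappa^2$, let $U$ be a matrix unit and let $1\le t\le l$. Then
\[
\E Z_t=\sum_{s<t}\ip{\nabla\phi_s(L)}{U},\qquad\|Z_t\|_{L^p}\le\kappa^{6l+13}.
\]
\end{lemma}

\begin{lemma}[Accuracy of Algorithm~\ref{alg:1}]\label{lem:est}
If $C_\gamma(L)\le\kappa^2$, then
\[
\Prob\big(\|\widehat{\nabla C}_\gamma(L)-\nabla C_\gamma(L)\|_F\le\zeta\big)\ge1-\delta' .
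\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
{\bf Step 1: the schedule.}
Put $y_j=\epsilon_j/\epsilon\ge1$. For $j\le j_0$ we have $\epsilon_j=\kappa$, and for $j>j_0$ we have $y_j=4^{j_1-j}$. Since $\log(1+\theta/2)\ge\theta/4$, we have $j_0\le8\kappa^4\log\kappa+1$. Also $(1+\log y)/y\le1$ for $y\ge1$, and $\sum_{i\ge0}4^{-i}(1+i\log4)<2$. Hence
\begin{equation}\label{eq:sched}
\sum_{j=0}^{j_1}\frac{1+\log y_j}{y_j}\le j_0+3\le\kappa^6 .
\end{equation}
In particular $\sum_j\kappa^{21}\delta_j\le\delta$. The number of epochs is $j_1+1\le\kappa^6+\log_4(\kappa/\epsilon)$, which gives the bound on the number of updates.

\medskip\noindent{\bf Step 2: convergence.}
Call an estimate \emph{accurate} if the current discounted cost is finite and the error is at most the requested tolerance. We claim that, as long as all estimates are accurate, epoch $j$ begins with
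\begin{equation}\label{eq:inv}
C_{\gamma_j}(L)-C^*_{\gamma_j}\le4\epsilon_j .
\end{equation}
For $j=0$ this follows from Lemma~\ref{lem:discount}. Suppose that it holds at the start of epoch $j$. By Lemma~\ref{lem:step} it holds throughout the epoch, and the gap at the end is at most
\[
4\epsilon_j(1-2\kappa^{-21})^{\kappa^{21}}+\epsilon_j/4\le(4\mathrm e^{-2}+1/4)\epsilon_j<\epsilon_j .
\]
If $j<j_0$, the epoch ends with $C_{\gamma_j}(L)\le2\kappa$, and Lemma~\ref{lem:discount} gives $C_{\gamma_{j+1}}(L)\le4\kappa=4\epsilon_{j+1}$. If $j_0\le j<j_1$, then $\gamma_{j+1}=\gamma_j=1$ and $\epsilon_j\le4\epsilon_{j+1}$. This proves the claim.

Consider a call to Algorithm~\ref{alg:1} in epoch $j$, all earlier calls being accurate. By~\eqref{eq:inv}, $C_{\gamma_j}(L)\le5\kappa\le\kappa^2$. The call uses fresh rollouts, so by Lemma~\ref{lem:est} its conditional probability of being inaccurate is at most $\delta_j$. Summing over the position of the first inaccurate call, we find that all calls are accurate with probability at least $1-\delta$. On this event the last epoch ends with $C(\widehat L)-C^*<\epsilon_{j_1}=\epsilon$.

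If we start from $L_0$, then~\eqref{eq:inv} holds at $j_0$ and the same induction applies. Every tested gain is then within distance $r$ of an iterate with $C(L)\le5\kappa$. It has finite cost by Lemma~\ref{lem:smooth}, so it is stabilizing.

\medskip\noindent{\bf Step 3: sample count.}
One call uses $2mnl^2NG$ rollouts of length at most $l$, hence at most $\kappa^{11}NG/4$ transitions. In epoch $j$, using $q\ge2$, $mnl\le\kappa^5$ and $\log(1/\delta)\ge1$,
\begin{align*}
N&\le2\big(\kappa^{32l+5}/\epsilon_j\big)^{q/2}\le2y_j^{-1}\big(\kappa^{32l+5}/\epsilon\big)^{q/2},\\
G&\le1+8\log(\kappa^{32}y_j/\delta)\le\kappa^4(1+\log y_j)\log(1/\delta).
\end{align*}
There are $\kappa^{21}$ calls per epoch. By~\eqref{eq:sched}, the total number of transitions is at most
\[
\kappa^{42}\big(\kappa^{32l+5}/\epsilon\big)^{q/2}\log(1/\delta)\le\big(\kappa^{44l}/\epsilon\big)^{q/2}\log(1/\delta),
\]
because $47\le12l$. This is~\eqref{eq:upper}.
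\end{proof}

\section{Analysis of the lower bound}\label{sec:lower}

The hard models move two components of the state around cycles of lengths $a$ and $a+1$. The unknown quantity is a correlation that can be seen only when both components are at the last positions of their cycles. This first happens after $h=a(a+1)$ steps. The use of coprime cycles to create a quadratic delay is familiar from Wielandt's example for primitive matrices~\cite{wielandt}. Here the control must also be prevented from creating a shortcut. We achieve this by letting it act only at steps that erase both cycles. The lemmas are proved in Appendix~\ref{app:lower}.

\subsection{Construction of two models}

Label $2a+3\le n$ of the standard basis vectors of $\R^n$ as
\[
z,\quad v,\quad e_i\ (i\in\mathbb Z/a\mathbb Z),\quad f_i\ (i\in\mathbb Z/(a+1)\mathbb Z).
\]
Let $S$ send $e_i$ to $e_{i+1}$, $f_i$ to $f_{i+1}$, and all other basis vectors to $0$. The initial state equals $z$ with probability $1/2$ and is otherwise uniform on the other $n-1$ basis vectors. Take $Q=I_n$ and $R=I_m$.

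Fix $\nu,b\in(0,1/2]$ and $\beta\in(0,1]$, and put $\varrho=1-1/h$ and $\lambda=\sqrt{\varrho/\nu}$. In model $\sigma\in\{-1,+1\}$, each step draws three independent objects:
\begin{itemize}
\item a type, which is \emph{shift} with probability $\nu$ and \emph{reset} otherwise;
\item a number $\xi$, equal to $\beta^{-1/p}$ with probability $\beta$ and to $0$ otherwise;
\item a pair of signs, equal to $(s,s')\in\{-1,1\}^2$ with probability $(1+\sigma bss')/4$.
\end{itemize}
Each sign alone is uniform, and $\E[ss']=\sigma b$. Writing $u^{(1)}$ for the first coordinate of $u$, define $\Lambda$ by
\begin{equation}\label{eq:hard}
Ax+Bu=\sqrt{\xi/2}\,\big(s\ip{e_{-1}}{x}+s'\ip{f_{-1}}{x}\big)v+
\begin{cases}
\lambda Sx&\text{(shift)},\\
\ip{z}{x}e_0+u^{(1)}f_0&\text{(reset)}.
\end{cases}
\end{equation}
Step $t$ is the transition from $x_{t-1}$ to $x_t$. We have $\|\xi\|_{L^p}=1$ and $\E\xi=\beta^{1/q}\le1$. Put $\Delta=b\beta^{1/q}$.

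\subsection{Separation of costs and information in a rollout}

For a gain $L$, let $\ell(L)$ be the first coordinate of $-Lz$.

\begin{lemma}[A good gain reveals $\sigma$]\label{lem:sep}
In model $\sigma$ we have $C(0)\le2h$, and
\[
\sigma\ell(L)\ge0\quad\Longrightarrow\quad C(L)-C^*\ge\frac{\Delta^2}{484h}.
\]
\end{lemma}

\begin{lemma}[Information bound]\label{lem:info}
Let $\Prob_\sigma$ be the law in model $\sigma$ of the output of a learner with $T$ rollouts. The Kullback--Leibler divergence satisfies
\[
\mathrm{KL}(\Prob_{+1}\|\Prob_{-1})\le2T\beta b^2\nu^{h-1}.
\]
If all rollouts have length at most $h$, then $\Prob_{+1}=\Prob_{-1}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Put $\Delta=22\sqrt{h\epsilon}$. Since $h\le n^2/4$, we have $(2\Delta)^2\le484n^2\epsilon\le\kappa\epsilon\le1$. Choose
\[
\nu=\kappa^{-q/2},\qquad
(\beta,b)=\begin{cases}(1,\Delta)&\text{if }p=2,\\ ((2\Delta)^q,1/2)&\text{if }p<2.\end{cases}
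\]
The second choice is the usual one in lower bounds for heavy-tailed mean estimation~\cite{devroye}. In both cases $b\beta^{1/q}=\Delta$ and $\beta b^2=(2\Delta)^q/4$.

We check Assumption~\ref{ass:1}. We have $\Sigma_0\succeq I_n/(2n)$ and, by Lemma~\ref{lem:sep}, $C^*\le C(0)\le2h\le\kappa$. The two terms in~\eqref{eq:hard} are orthogonal, so
\[
\|\Lambda\|^2\le\xi+\lambda^2\one_{\rm shift}+\one_{\rm reset}.
\]
The right side has $L^p$ norm at most $2+\nu^{-1/q}=2+\sqrt\kappa\le\kappa$. If $p=2$, then $\xi=1$ and $\lambda^2=\kappa(1-1/h)\le\kappa-1$, so $\|\Lambda\|^2\le\kappa$ almost surely. Thus both models lie in $\MM_p(\kappa)$, and the first assertion holds.

Suppose that a learner succeeds on both models. Since $\Delta^2/(484h)=\epsilon$, Lemma~\ref{lem:sep} gives $\Prob_{+1}(\ell\ge0)\le\delta$ and $\Prob_{-1}(\ell<0)\le\delta$. This is impossible if $\Prob_{+1}=\Prob_{-1}$, so Lemma~\ref{lem:info} proves the third assertion.

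The Bretagnolle--Huber inequality~\cite[Lemma~2.6]{tsybakov} states that any two laws $P,P'$ and any event $E$ satisfy $P(E)+P'(E^c)\ge\frac12\exp(-\mathrm{KL}(P\|P'))$. Together with Lemma~\ref{lem:info}, it yields
\begin{equation}\label{eq:bh}
\log\frac1{4\delta}\le2T\beta b^2\nu^{h-1}\le T(\kappa\epsilon)^{q/2}\kappa^{-q(h-1)/2}.
\end{equation}
This is the second assertion.
\end{proof}

\begin{remark}
Large coefficients are not needed for exponential hardness. With $p=2$ and $\nu=1/2$ we have $\|\Lambda\|^2\le3$ almost surely, and the first inequality in~\eqref{eq:bh} gives $T\ge2^h(1936\,h\epsilon)^{-1}\log(1/(4\delta))$.
\end{remark}

\section{Conclusions}

In the range of Corollary~\ref{cor:minimax}, learning the LQ regulator with random parameters takes $(\kappa^{\Theta(n^2)}/\epsilon)^{q/2}\log(1/\delta)$ transitions and rollouts of length $\Theta(n^2)$. A policy gradient method attains this from total costs alone, without boundedness assumptions or a stabilizing gain. The constant in the exponent of $\kappa$ remains undetermined. Our lower bound is a worst case over initial laws, and its construction uses dependence between $A$ and $B$. It would be useful to know which additional assumptions allow a method that sees only costs to be polynomial in the dimension.

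\appendix
\section{Proof of technical results}\label{sec:tech}

\subsection{Proofs in Section~\ref{sec:det}}\label{app:det}

Let $C(L)<\infty$ and $L'=L+D$. Expanding in $D$ and using~\eqref{eq:lyap} gives
\begin{equation}\label{eq:H}
Q_{L'}+\FF_{L'}^*(P_L)=P_L+H,\qquad H:=D\T E_L+E_L\T D+D\T R_LD .
\end{equation}
Completing the square shows that $H\succeq-E_L\T R_L^{-1}E_L$, with equality at $D=-R_L^{-1}E_L$. If also $C(L')<\infty$, we pair~\eqref{eq:H} with $\Sigma_{L'}$ and use $\Sigma_{L'}-\FF_{L'}(\Sigma_{L'})=\Sigma_0$ to obtain
\begin{equation}\label{eq:diff}
C(L')-C(L)=\tr(\Sigma_{L'}H).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
By~\eqref{eq:lyap}, both $\tr P_L$ and $\tr\Sigma_L$ are at most $\kappa C(L)\le\kappa^3$. Since $L\T\br L\preceq P_L$, we get $\|L\|_F^2\le\kappa^4$. Also
\[
\|R_L\|\le\|\br\|+\|P_L\|\,\E\|B\|^2\le\kappa+\kappa^4\le2\kappa^4 .
\]
The left side of~\eqref{eq:H} is positive semi-definite, so the choice $D=-R_L^{-1}E_L$ gives $E_L\T R_L^{-1}E_L\preceq P_L$. Hence $\|E_L\|_F^2\le\|R_L\|\tr P_L\le2\kappa^7\le\kappa^8$.

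Next, $\theta P_L\preceq\kappa^{-1}I_n\preceq Q_L$, and so $\FF_L^*(P_L)\preceq(1-\theta)P_L$. Every $X\in\SN$ satisfies $\pm X\preceq cP_L$ for some $c>0$, and then $\pm(\FF_L^*)^t(X)\preceq c(1-\theta)^tP_L$ for all $t$. Therefore $\rho(\FF_L)=\rho(\FF_L^*)\le1-\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $L'=L+D$. By Lemma~\ref{lem:bounds}, $\|H\|\le4\kappa^4r\le1/(2\kappa)$, so $2H\preceq Q_{L'}$. From~\eqref{eq:H},
\[
Q_{L'}+\FF_{L'}^*(2P_L)=2P_L+2H-Q_{L'}\preceq2P_L .
\]
By~\eqref{eq:super}, $C(L')\le2C(L)$, and hence $\|\Sigma_{L'}\|\le2\kappa^3$.

Put $X=(\FF_{L'}-\FF_L)(\Sigma_{L'})$. Then
\begin{align*}
\|X\|&\le\E\big[\|BD\|(\|A-BL\|+\|A-BL'\|)\big]\,\|\Sigma_{L'}\|\\
&\le\kappa(2\kappa^2+3)\cdot2\kappa^3\|D\|_F\le6\kappa^6\|D\|_F .
\end{align*}
By~\eqref{eq:lyap}, $\Sigma_{L'}-\Sigma_L=\sum_t\FF_L^t(X)$. Since $\pm X\preceq\kappa\|X\|\Sigma_0$, it follows that
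\[
\|\Sigma_{L'}-\Sigma_L\|\le\kappa\|X\|\,\|\Sigma_L\|\le6\kappa^{10}\|D\|_F .
\]
Now~\eqref{eq:diff} gives
\begin{align*}
&|C(L')-C(L)-\ip{2E_L\Sigma_L}{D}|\\
&\qquad\le2\|\Sigma_{L'}-\Sigma_L\|\,\|E_L\|_F\|D\|_F+\|\Sigma_{L'}\|\,\|R_L\|\,\|D\|_F^2\\
&\qquad\le(12\kappa^{14}+4\kappa^7)\|D\|_F^2\le\tfrac12\kappa^{16}\|D\|_F^2 .
\end{align*}
This identifies the gradient and proves~\eqref{eq:smooth}.

Finally, let $L'$ be any gain of finite cost. By~\eqref{eq:diff} and $H\succeq-\kappa E_L\T E_L$,
\[
C(L)-C(L')\le\kappa\|\Sigma_{L'}\|\,\|E_L\|_F^2\le\kappa^2C(L')\|E_L\|_F^2 .
\]
Letting $C(L')\to C^*\le\kappa$ gives $C(L)-C^*\le\kappa^3\|E_L\|_F^2$. Since $\Sigma_L\succeq\kappa^{-1}I_n$, we have $\|E_L\|_F\le\kappa\|\nabla C(L)\|_F/2$, and~\eqref{eq:pl} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We have $C(L)\le5\kappa\le\kappa^2$, so $\|\nabla C(L)\|_F\le2\kappa^7$ and $\eta\|V\|_F\le\kappa^{-16}(2\kappa^7+1)\le r$. By~\eqref{eq:smooth},
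\begin{align*}
C(L-\eta V)-C(L)&\le-\eta\ip{\nabla C(L)}{V}+\tfrac\eta2\|V\|_F^2\\
&=-\tfrac\eta2\|\nabla C(L)\|_F^2+\tfrac\eta2\|V-\nabla C(L)\|_F^2 .
\end{align*}
By~\eqref{eq:pl}, the last line is at most $-\alpha(C(L)-C^*)+\alpha\epsilon'/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:discount}]
We have $\phi_0(0)=\tr(\bq\Sigma_0)\le C^*\le\kappa$ and $\phi_t(0)\le\kappa^{t+2}$. Hence $C_{\kappa^{-2}}(0)\le\kappa+\sum_{t\ge1}\kappa^{2-t}\le3\kappa$.

Let $P$ be the matrix $P_L$ of the model with discount $\gamma$. Then $\gamma\FF_L^*(P)=P-Q_L\succeq0$, and $\theta P\preceq Q_L$ by Lemma~\ref{lem:bounds}. Thus
\[
Q_L+\gamma'\FF_L^*(2P)\preceq Q_L+(2+\theta)(P-Q_L)\preceq2P+\theta P-Q_L\preceq2P .
\]
Apply~\eqref{eq:super} to the model with discount $\gamma'$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:free}}\label{app:free}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
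After replacing $\Lambda$ by $\sqrt\gamma\Lambda$, we may assume $\gamma=1$. Let $\dot Q$, $\dot{\FF}$ and $Y_t$ be the derivatives at $s=0$ of $Q_{L+sU}$, $\FF_{L+sU}$ and $\FF_{L+sU}^t(\Sigma_0)$, all of which are polynomials in $s$. With $X_t=\FF_L^t(\Sigma_0)$, we have $Y_0=0$ and
\[
\begin{bmatrix}X_{t+1}\\Y_{t+1}\end{bmatrix}=
\begin{bmatrix}\FF_L&0\\ \dot{\FF}&\FF_L\end{bmatrix}
\begin{bmatrix}X_t\\Y_t\end{bmatrix},\qquad
g_t=\ip{\dot Q}{X_t}+\ip{Q_L}{Y_t}.
\]
The block operator acts on $\SN\times\SN$, a real space of dimension $d$. Its eigenvalues are those of $\FF_L$, so they have modulus at most $1-\theta$ by Lemma~\ref{lem:bounds}. By the Cayley--Hamilton theorem, $g$ is stably recurrent.

Summing the recursion gives $\sum_tX_t=\Sigma_L$ and $\sum_tY_t=(I-\FF_L)^{-1}\dot{\FF}(\Sigma_L)$. Hence $\sum_tg_t$ is the derivative at $s=0$ of $\ip{Q_{L+sU}}{(I-\FF_{L+sU})^{-1}(\Sigma_0)}$. This function equals $C(L+sU)$ for small $s$.
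\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
For any absolutely summable sequence $y$ and any $w\in\R^{d+1}$ with $\sum_jw_j=1$,
\begin{equation}\label{eq:sumid}
\sum_{t\ge0}y_t=\sum_{j=0}^dw_j\sum_{t<j}y_t+\sum_{t\ge0}(w*y)_t .
\end{equation}
Let $\psi$ be a recurrence for $g$ as in the definition, with roots $z_1,\dots,z_d$. Then
\[
\Big|\sum_j\psi_j\Big|=\prod_i|1-z_i|\ge\theta^d,\qquad\sum_j|\psi_j|\le\prod_i(1+|z_i|)\le2^d .
\]
Since $(2/\theta)^d\le M$, the vector $w^\circ=\psi/\sum_j\psi_j$ is feasible in Definition~\ref{def:ext}. As $w^\circ*g=0$, its objective value is at most $M\tau$. The same is then true of the minimizer $\hat w$, so the sequence $y=\hat w*g$ satisfies
\[
|y_t|\le2M\tau\qquad(0\le t<d).
\]
The two filters commute, so $w^\circ*y=\hat w*(w^\circ*g)=0$. Applying~\eqref{eq:sumid} to $y$ and $w^\circ$ therefore gives $|\sum_ty_t|\le2dM^2\tau$. Applying it to $g$ and $\hat w$ now gives
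\[
\Big|\sum_{t\ge0}g_t-\sum_{j=0}^d\hat w_j\sum_{t<j}g_t\Big|\le2dM^2\tau .
\]
Replacing $g_t$ by $\hat g_t$ in the finite sum changes it by at most $dM\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Both $Q_L$ and $\FF_L$ are quadratic in $L$, so $F(y)=\sum_{s<t}\phi_s(L+yU)$ is a polynomial of degree at most $2t\le2l$. It equals its Lagrange interpolant at the nodes $kr/l$, $|k|\le l$. The Lagrange basis polynomial of the node $0$ is even. For $k\ne0$, that of the node $kr/l$ has derivative at $0$ equal to
\[
\frac lr\cdot\frac{\prod_{j\ne0,k}(-j)}{\prod_{j\ne k}(k-j)}=\omega_k,
\]
where $j$ ranges over $\{-l,\dots,l\}$. Hence $\E Z_t=\sum_k\omega_kF(kr/l)=F'(0)$.

Each tested gain $L'$ satisfies $1+\|L'\|^2\le1+(\kappa^2+1)^2\le\kappa^5$. Along its rollout,
\[
\|x_{s+1}\|^2\le\kappa^5\|\Lambda_{s+1}\|^2\|x_s\|^2,\qquad
c_s\le\kappa^5\max\{\|Q_{s+1}\|,\|R_{s+1}\|\}\|x_s\|^2 .
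\]
The parameters with index $s+1$ are independent of $x_s$. Thus $\|c_s\|_{L^p}\le\kappa^{6s+7}$ and $\|J^{(t)}(L')\|_{L^p}\le2\kappa^{6l+1}$. Since $(l!)^2\le(l-k)!(l+k)!$, we have $\sum_k|\omega_k|\le2l^2\kappa^6$. Therefore $\|Z_t\|_{L^p}\le4l^2\kappa^{6l+7}\le\kappa^{6l+13}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Put $K=\kappa^{6l+13}$ and $\tau=\zeta\kappa^{-5l-5}$. Then $16K/\tau\le\kappa^{11l+20}/\zeta\le\kappa^{16l}/\zeta$, so $N^{p-1}\ge(16K/\tau)^p$. By Lemma~\ref{lem:bounds}, $\|L\|\le\kappa^2$, so Lemma~\ref{lem:sample} applies.

We use the standard analysis of the median of means; see~\cite{bubeck}. The von Bahr--Esseen inequality~\cite{vbe} states that $\E|\sum_iX_i|^p\le2\sum_i\E|X_i|^p$ for independent centered variables and $1\le p\le2$. With Markov's inequality, it shows that one group mean differs from $\E Z_t$ by more than $\tau$ with probability at most
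\[
2N^{1-p}(2K/\tau)^p\le2\cdot8^{-p}\le1/4 .
\]
If $|\widehat S_t-\E Z_t|>\tau$, then at least half of the groups have such an error. By Hoeffding's inequality, this has probability at most $\mathrm e^{-G/8}\le\delta'/(mnl)$.

Hence, with probability at least $1-\delta'$, we have $|\widehat S_t-\E Z_t|\le\tau$ for all $t$ and $U$. On this event $|\hat g_t-g_t|\le2\tau$ for $0\le t<l$, where $g$ is the sequence of Lemma~\ref{lem:rec}. By Lemma~\ref{lem:ext}, each entry of the output has error at most $6dM^2\tau$. Since $\sqrt{mn}\le\kappa$, $6d\le\kappa^4$ and $M^2=\kappa^{5l}$, the Frobenius error is at most $\kappa^{5l+5}\tau=\zeta$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:lower}}\label{app:lower}

Write $\tilde x_t=x_t-\ip{v}{x_t}v$. By~\eqref{eq:hard}, $\ip{z}{x_t}=0$ for all $t\ge1$, and $Av=0$.

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
For $\ell\in\R$, let $L^\ell$ be the gain with $-L^\ell x=(\ell\ip{z}{x},0,\dots,0)\T$. It applies a nonzero control only at time $0$, and only if $x_0=z$.

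We first show that $C(L)\ge C(L^\ell)$ when $\ell=\ell(L)$. Run both gains with the same randomness. Let $t^*$ be the first reset step, not counting step $1$ if $x_0=z$. Controls enter the dynamics only at resets and only through their first coordinate, so the two states agree at all times before $t^*$. At time $t^*$ their $v$-components agree, and the state under $L^\ell$ has no other component. After that time the state under $L^\ell$ is zero. Finally, $\ell^2\le\|Lz\|^2$. Thus every stage cost under $L^\ell$ is at most the corresponding cost under $L$.

We now compute $C(L^\ell)$. If $x_0\ne z$, the expected cost depends on neither $\ell$ nor $\sigma$. It is at most $\sum_{j\ge0}\varrho^j(1+\E\xi/2)\le3h/2$ when $x_0$ lies on a cycle, and it equals $1$ otherwise.

If $x_0=z$, then $c_0=1+\ell^2$. A shift at step $1$ gives $x_1=0$. Given a reset at step $1$, we have $\tilde x_{j+1}=\lambda^j(e_j+\ell f_j)$ with probability $\nu^j$, and $\tilde x_{j+1}=0$ otherwise. As $a$ and $a+1$ are coprime, the conditional mean of $\|\tilde x_{j+1}\|^2+\ip{v}{x_{j+2}}^2$ is
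\[
\varrho^j\Big[1+\ell^2+\frac{\E\xi}2\big(\one_{\{a\mid j+1\}}+\ell^2\one_{\{(a+1)\mid j+1\}}\big)+\sigma\Delta\ell\,\one_{\{h\mid j+1\}}\Big].
\]
Summing over $j\ge0$ gives $C(L^\ell)=C(0)+\sigma\Gamma_1\ell+\Gamma_2\ell^2$. Using $h\ge2$ and $\varrho^{h-1}\ge1/\mathrm e$, we find $C(0)\le1+3h/2\le2h$ and
\[
0<\Gamma_2\le\frac12\Big(1+\frac{3h}2\Big)\le h,\qquad
\Gamma_1=\frac{1-\nu}2\,\Delta\sum_{k\ge1}\varrho^{kh-1}\ge\frac{\Delta}{4\mathrm e}\ge\frac\Delta{11}.
\]
Minimizing over $\ell$ gives $C^*\le C(0)-\Gamma_1^2/(4\Gamma_2)\le C(0)-\Delta^2/(484h)$. If $\sigma\ell(L)\ge0$, then $C(L)\ge C(L^{\ell(L)})\ge C(0)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Draw the randomness of each rollout in advance, for infinitely many steps. Its \emph{skeleton} consists of $x_0$, all types and all values of $\xi$. The skeleton has the same law in both models. For every choice of controls, induction on~\eqref{eq:hard} shows the following.
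\begin{itemize}
\item If steps $1,\dots,t$ contain no reset, then $\tilde x_t$ is a multiple of $S^tx_0$.
\item If the last reset among them is step $i$, and either $i\ge2$ or $x_0\ne z$, then $\tilde x_t$ is a multiple of $f_{t-i}$.
\item If $x_0=z$ and step $1$ is the only reset among them, then $\tilde x_t$ lies in the span of $e_{t-1}$ and $f_{t-1}$.
\end{itemize}
Call step $t+1$ \emph{informative} if the third case holds at time $t$, $h$ divides $t$, and $\xi_{t+1}\ne0$. This is a property of the skeleton. At any other step, at least one of $\xi_{t+1}$, $\ip{e_{-1}}{x_t}$ and $\ip{f_{-1}}{x_t}$ vanishes for every choice of controls, and the skeleton identifies one that does. At such a step the transition therefore depends on at most one of the two signs, and this sign is selected by the skeleton.

Define the \emph{record} of a rollout to consist of its skeleton, both signs at each informative step, and the selected sign at each other step. The record does not depend on the learner. The states and costs are functions of the record and the controls, and these functions do not involve $\sigma$. So the output is one fixed function of $T$ independent records and of the learner's own randomness. By the data processing inequality, $\mathrm{KL}(\Prob_{+1}\|\Prob_{-1})$ is at most $T$ times the divergence between the two laws of a record.

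Given the skeleton, the signs recorded at different steps are independent. A single sign is uniform in both models. A pair contributes the divergence $b\log\frac{1+b}{1-b}$, which is at most $3b^2$ for $b\le1/2$. The expected number of informative steps is
\[
\frac{1-\nu}2\,\beta\sum_{k\ge1}\nu^{kh-1}\le\frac12\beta\nu^{h-1}.
\]
By the chain rule, the divergence for one record is at most $\frac32\beta b^2\nu^{h-1}$. This proves the first claim.

None of the steps $1,\dots,h$ is informative. The record of these steps thus has the same law in both models, which proves the second claim.
\end{proof}

\end{document}
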